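# The Price of Double Robustness for Treatment Effect Estimation with Observational Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent units, augmented inverse probability weighting (AIPW) is both doubly robust and efficient. We ask whether any estimator of the expected average treatment effect (EATE) has both properties on a network. In general, none does. We determine the exact asymptotic minimax risk with black-box nuisance estimates on every network of bounded degree, when the propensity score may depend arbitrarily on the neighbors' covariates. This risk is a staircase in the accuracy of the propensity estimate. For uniform errors, it jumps at $N^{-1/4},N^{-1/6},N^{-1/8},\dots$, once for each order of interaction among the neighbors' treatments. For $L^2$-errors, all jumps occur together at $N^{-1/4}$. The lowest step is the semiparametric efficiency bound, and explicit estimators attain every step at the $\sqrt N$-rate. The ratio of the highest to the lowest step can be arbitrarily large. With growing degrees, double robustness can also force a slower rate.

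## 1 Introduction

Augmented inverse probability weighting (AIPW; Robins et al., 1994) is the standard way to use machine learning for treatment effect estimation. It is rate doubly robust: it converges at the $\sqrt N$-rate if the product of its two nuisance errors is $o(N^{-1/2})$ (Chernozhukov et al., 2018). With independent units, it also attains the efficiency bound (Hahn, 1998), so this robustness costs nothing.

However, units often interact. Whether a person gets vaccinated may depend on the age of their housemates, and the benefit of the vaccine may depend on how many housemates are vaccinated. Emmenegger et al. (2022) model these two kinds of spillover by $Z$-features and $X$-features, respectively. Their target is the expected average treatment effect (EATE; Sävje et al., 2021). This is the effect of a unit's own treatment, averaged over units and over the natural distribution of all other treatments. They show that a network AIPW estimator is $\sqrt N$-consistent and asymptotically Gaussian. We ask whether its double robustness is still free.

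The following mechanism suggests that it is not. The EATE depends on the joint law of the neighbors' treatments. In the model, these treatments are independent given the covariates. An efficient estimator exploits this independence, whereas AIPW does not. But the $Z$-features of nearby units share information, and a rough function of this information is indistinguishable from a shared random effect. A propensity error of size $r$ can thereby change joint moments of $s$ treatments by $r^s$. Independence should therefore be usable at order $s$ only if $r^s\ll N^{-1/2}$. We prove that this rule gives the exact minimax risk.

### 1.1 Our Contribution and Comparison to Literature

For a single network, van der Laan (2014), Sofrygin and van der Laan (2017), and Ogburn et al. (2024) derive efficient influence functions and doubly robust estimators, mainly for interventions on the whole treatment vector. Balkus et al. (2024) consider modified treatment policies, and Park and Kang (2022) consider independent clusters. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for network experiments, where the assignment mechanism is known.

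We use the structure-agnostic framework of Balakrishnan et al. (2023). For independent data, Jin and Syrgkanis (2024) prove rate optimality of AIPW in this framework, and Liu et al. (2026) study admissibility. Two related phenomena are known. Estimators of propensity-dependent effects can incur a squared propensity error (Kennedy, 2019), and a finite information bound need not permit $\sqrt N$-consistent estimation (Ritov and Bickel, 1990). For bounded degrees, our problem behaves differently: $\sqrt N$-consistent Gaussian estimators exist throughout, and it is their optimal variance that jumps. We are not aware of an earlier result of this form.

Our lower bounds use rough random nuisance functions, as in Ritov and Bickel (1990) and Robins and Ritov (1997). On a connected network, the resulting mixture likelihood does not factorize. We control it with the zero-free region of the independence polynomial (Shearer, 1985; Scott and Sokal, 2005).

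We make four contributions. First, we construct a sequence of estimators that runs from an efficient one to a doubly robust one. Second, we prove that each is asymptotically minimax, including the constant, in its own range of propensity errors. Third, we show that efficiency at a single law already rules out rate double robustness. Fourth, we give an example with growing degrees in which the price is a slower rate.

*Outline of the Paper.* Section 2 contains the model, the estimators, and the main theorems. Section 3 evaluates them in examples. The proofs are in the appendix.

## 2 Framework and our Estimators

### 2.1 Model Formulation

Let $G=G_N$ be a known undirected network on $[N]=\{1,\dots,N\}$, and let $\partial i$ be the set of neighbors of unit $i$. Except in Section 3.3, all degrees are at most a fixed number $\Delta\ge2$. We consider the model of Emmenegger et al. (2022) with spillover from direct neighbors:

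$$
\begin{aligned}
C_i&\sim P_C\quad\text{independently},\\
Z_i&\leftarrow f_z(\{C_j:j\in\partial i\}),\\
W_i&\sim\mathrm{Bernoulli}(h(C_i,Z_i))\quad\text{independently given }C,\\
X_i&\leftarrow\big(Z_i,\ f_x(\{(C_j,W_j):j\in\partial i\})\big),\\
Y_i&\leftarrow g_{W_i}(C_i,X_i)+\varepsilon_i .
\end{aligned}\tag{1}
$$

The covariates are Euclidean vectors, and $f_z,f_x$ are fixed, known Borel functions of multisets. The errors $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$, with $\sigma_\varepsilon>0$, are independent of each other and of $(C,W)$. Including $Z_i$ in $X_i$ allows the neighbors' covariates to be confounders. We abbreviate $U_i=(C_i,Z_i)$, $D_i=(C_i,X_i)$, and $U_S=(U_j)_{j\in S}$.

### 2.2 Treatment Effect and Minimax Risk

With $\tau=g_1-g_0$, the EATE under a law $P$ is

$$\theta(P)=\frac1N\sum_{i=1}^N\mathbb E_P[\tau(D_i)].$$

We are given fixed pilot estimates $\hat g_0,\hat g_1,\hat h$, for instance from independent data. The first two are bounded, and $\hat h$ is bounded away from $0$ and $1$. Put

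$$\hat\tau=\hat g_1-\hat g_0,\qquad v=\hat h(1-\hat h),\qquad \delta=h-\hat h,\qquad \zeta_j=W_j-\hat h(U_j),\qquad \alpha_j=\frac{\zeta_j}{v(U_j)}.$$

We write $\zeta_S$, $v_S$, and $\delta_S$ for the products of $\zeta_j$, $v(U_j)$, and $\delta(U_j)$ over $j\in S$.

Fix a covariate law $P_C^*$, which our estimators will not use. Let $P_*$ be the law (1) with components $(P_C^*,\hat h,\hat g)$. For $q\in[2,\infty]$, let $\mathcal P_N$ consist of all laws (1) with

$$\mathrm{TV}(P_C,P_C^*)\le r_C,\qquad \|h-\hat h\|_q\le r_h,\qquad \max_w\|g_w-\hat g_w\|_2\le r_g .$$

The norms refer to the law under $P$ of a uniformly chosen unit. We study the normalized minimax risk over all estimators,

$$R_N=\inf_{\tilde\theta}\sup_{P\in\mathcal P_N}N\,\mathbb E_P\big[(\tilde\theta-\theta(P))^2\big].$$

**Assumption 1.** The radii $r_C,r_g,r_h$ tend to zero, $\sqrt N\min(r_C,r_g,r_h)\to\infty$, and $\sqrt N\,r_gr_h\to0$.

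We call an estimator *rate doubly robust* if it is $\sqrt N$-consistent uniformly over every class satisfying Assumption 1.

### 2.3 Estimation Procedure and Asymptotics

For a network $H$ on $[N]$, let $U_i(H)$ and $D_i(H)$ be computed from the observed $(C,W)$ with $H$ in place of $G$. Every function of binary treatments is a multilinear polynomial. Hence, there are unique coefficients $a_S(H)$, which are functions of $C$, such that

$$T(H):=\sum_{i=1}^N\hat\tau(D_i(H))=\sum_{S\subseteq[N]}a_S(H)\prod_{j\in S}\big(W_j-\hat h(U_j(H))\big).\tag{2}$$

Write $a_S=a_S(G)$. The network AIPW estimator is

$$\hat\theta_{\rm AIPW}=\frac1N\sum_{|S|\le\Delta}a_S\zeta_S+\frac1N\sum_{i=1}^N\alpha_i\big(Y_i-\hat g_{W_i}(D_i)\big).$$

We modify its first sum. Let $\Gamma$ be obtained from $G$ by a uniformly random relabeling of the nodes, independent of the data. We average each coefficient over the relabelings that preserve the neighborhoods of $S$:

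$$\bar a_S=\mathbb E\big[a_S(\Gamma)\ \big|\ C,\ \partial_\Gamma j=\partial j\text{ for all }j\in S\big].$$

Then we discard all interactions of order above $k\in\{1,\dots,\Delta\}$:

$$\hat\theta_k=\frac1N\sum_{|S|\le k}\bar a_S\zeta_S+\frac1N\sum_{i=1}^N\alpha_i\big(Y_i-\hat g_{W_i}(D_i)\big).\tag{3}$$

To describe the variance, let $\partial S=\bigcup_{j\in S}\partial j$, and define

$$b_S=\mathbb E_*[\bar a_S\mid C_j,\ j\in S\cup\partial S],\qquad f(c)=\mathbb E_*[\bar a_\emptyset\mid C_1=c]-\mathbb E_*[\bar a_\emptyset].$$

These conditional expectations are defined everywhere by integrating out the other covariates. Set

$$\Lambda_k=\sum_{i=1}^N\big(f(C_i)+\alpha_i\varepsilon_i\big)+\sum_{1\le|S|\le k}b_S\zeta_S .$$

Under $P_*$, the $\zeta_S$ are orthogonal given $C$. Therefore $\mathrm{Var}_*(\Lambda_k)=N\sigma_k^2$, where $\sigma_k^2=V_0+V_1+\dots+V_k$ and

$$V_0=\mathbb E_*[f(C_1)^2]+\frac{\sigma_\varepsilon^2}N\sum_i\mathbb E_*\Big[\frac1{v(U_i)}\Big],\qquad V_s=\frac1N\sum_{|S|=s}\mathbb E_*[b_S^2v_S].$$

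These quantities may depend on $N$. They are bounded, and $\sigma_k^2\ge4\sigma_\varepsilon^2$.

**Theorem 2.1 (Asymptotic distribution of $\hat\theta_k$).** *Under Assumption 1, the following holds uniformly over $P\in\mathcal P_N$. The bias satisfies*

$$|\mathbb E\hat\theta_k-\theta(P)|\lesssim r_gr_h+\mathbf 1_{k<\Delta}\,r_h^{\min(k+1,q)}.$$

*Moreover,*

$$\hat\theta_k-\mathbb E\hat\theta_k=N^{-1}(\Lambda_k-\mathbb E\Lambda_k)+o_{L^2}(N^{-1/2}),\qquad N\,\mathrm{Var}(\hat\theta_k)=\sigma_k^2+o(1),$$

*and $\sqrt N\sigma_k^{-1}(\hat\theta_k-\mathbb E\hat\theta_k)\xrightarrow{d}\mathcal N(0,1)$. The estimator $\hat\theta_\Delta$ has exactly the same expectation as $\hat\theta_{\rm AIPW}$.*

### 2.4 Exact Minimax Risk

The lower bound requires that units with a common neighbor share a continuous piece of information, which we call a key.

**Assumption 2.** There is a fixed $d\ge\Delta$ such that the following holds under $P_*$.

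(a) There is a family of nonempty *groups* $B\subseteq[N]$, with repetitions allowed. Each group has at most $d$ units, each unit lies in at most $d$ groups, and each nonempty $\partial i$ is contained in a group. Each group has a real-valued *key* $K_B=K_B(C)$. The keys have atomless laws and are almost surely distinct. A fixed Borel map $\kappa$ into sets of at most $d$ reals satisfies $\kappa(U_j)=\{K_B:B\ni j\}$ almost surely.

(b) For every $N$ and $s\ge1$, there is a symmetric Borel function $\beta_s$ with $b_S=\beta_s(U_S)$ almost surely for all $S$ of size $s$.

This assumption is automatic if the propensity score may depend arbitrarily on the neighbors' covariates.

**Lemma 2.2.** *Suppose that $P_C^*$ is atomless and that $f_z$ is injective. Then Assumption 2 holds for all networks of degree at most $\Delta$, all $f_x$, and all pilot estimates.*

For scalar covariates, the degree together with the neighbor averages of $C_j,C_j^2,\dots,C_j^\Delta$ is an injective feature. Section 3.2 gives an example in which the plain neighbor average suffices.

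**Theorem 2.3 (Efficiency staircase).** *Suppose Assumptions 1 and 2 hold, and let $1\le k\le\Delta$. If $\sqrt N\,r_h^{\min(k,q)}\to\infty$, then $R_N\ge\sigma_k^2-o(1)$. If in addition $k=\Delta$ or $\sqrt N\,r_h^{\min(k+1,q)}\to0$, then*

$$R_N=\sigma_k^2+o(1),$$

*and $\hat\theta_k$ attains this risk.*

For $q=\infty$, the risk thus increases by $V_s$ when $r_h$ passes $N^{-1/(2s)}$. For $q=2$, we obtain

$$R_N+o(1)=\begin{cases}\sigma_1^2&\text{if }r_h\ll N^{-1/4},\\ \sigma_\Delta^2&\text{if }r_h\gg N^{-1/4}.\end{cases}$$

Besides the product condition, Emmenegger et al. (2022) assume $\|h-\hat h\|_2^2=o(N^{-1/2})$. The bias of AIPW does not require this. However, it marks exactly the threshold at which the optimal variance drops from $\sigma_\Delta^2$ to $\sigma_1^2$.

### 2.5 Efficiency versus Double Robustness

The lowest step $\sigma_1^2$ is the semiparametric efficiency bound. By Theorem 2.3, it is the minimax risk for radii slightly larger than $N^{-1/2}$. Furthermore, $\Lambda_1$ is the score at $t=0$ of the submodel

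$$dP_C=(1+tf)\,dP_C^*,\qquad h=\hat h+tv\beta_1,\qquad g_w=\hat g_w+t\sigma_\varepsilon^2(w-\hat h)/v .$$

Accordingly, we call $\tilde\theta$ *efficient at $P_*$* if $\sqrt N(\tilde\theta-\theta(P_*))=\Lambda_1/\sqrt N+o_{P_*}(1)$. The estimator $\hat\theta_1$ has this property.

One might hope for an estimator that is efficient when the pilot is accurate and remains $\sqrt N$-consistent otherwise. The next theorem excludes this, even if the outcome model and the covariate law are known.

**Theorem 2.4 (No efficient estimator is rate doubly robust).** *Suppose Assumption 2 holds and $\liminf(\sigma_\Delta^2-\sigma_1^2)>0$. Let $q=2$, $r_C=r_g=0$, and $N^{1/4}r_h\to\infty$. If $\tilde\theta$ is efficient at $P_*$, then for every $x_0>0$,*

$$\sup_{P\in\mathcal P_N}P\big(\sqrt N\,|\tilde\theta-\theta(P)|>x_0\big)\to1 .$$

In particular, an interval $\tilde\theta\pm O(N^{-1/2})$ has worst-case coverage tending to zero.

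## 3 Examples

### 3.1 Regular Networks

Let $G$ be $\Delta$-regular and $\hat h$ be constant, and let $\hat\tau$ depend only on $C_i$ and the fraction of treated neighbors. For each $S\subseteq\partial i$, unit $i$ then contributes to $a_S$ a term that depends only on $C_i$ and $|S|$. The conditioning in $\bar a_S$ fixes the common neighbors of $S$, so $\bar a_S=a_S$ and $\hat\theta_\Delta=\hat\theta_{\rm AIPW}$. Under Assumption 2, network AIPW is therefore exactly minimax on the highest step.

### 3.2 Households

Let $G$ consist of disjoint cliques of size $\Delta+1$. Let $P_C^*=\mathrm{Unif}(0,1)$, let $Z_i$ be the average covariate of the neighbors, and let $f_x$ be the fraction of treated neighbors. Take $\hat h=1/2$ and $\sigma_\varepsilon=1$, and let $\hat\tau$ depend on this fraction only. With $\chi_j=2W_j-1$, we can write

$$\hat\tau(D_i)=\sum_{S\subseteq\partial i}t_{|S|}\prod_{j\in S}\chi_j .$$

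For a set $S$ of $s\ge1$ members of one household, $b_S=a_S=2^s(\Delta+1-s)t_s$. For all other nonempty sets, $b_S=0$. Assumption 2 holds with the households as groups and the household total $C_i+\Delta Z_i$ as key. Counting subsets gives

$$V_0=4,\qquad V_s=(\Delta+1-s)\binom{\Delta}{s}t_s^2 .$$

For instance, consider households of four, where the treatment has effect $8$ if no housemate is treated and no effect otherwise. Then $t_s=(-1)^s$, and $R_N$ has the following limits.

| Propensity error | $q=\infty$ | $q=2$ |
|---|---|---|
| $N^{-1/2}\ll r_h\ll N^{-1/4}$ | 13 | 13 |
| $N^{-1/4}\ll r_h\ll N^{-1/6}$ | 19 | 20 |
| $N^{-1/6}\ll r_h\ll1$ | 20 | 20 |

If instead $t_2^2=1/\binom\Delta2$ and all other $t_s$ vanish, the effect is quadratic in the treated fraction and has variance one. Then $\sigma_1^2=4$ and $\sigma_\Delta^2=\Delta+3$, so the ratio is unbounded in $\Delta$.

The $Z$-features are essential. Without them, the pairs $(C_j,W_j)$ are independent and identically distributed. We could then replace $T(G)$ in AIPW by the U-statistic $\mathbb E[T(\Gamma)\mid C,W]$. This preserves the mean and removes $V_2,\dots,V_\Delta$ (Hoeffding, 1948).

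### 3.3 Growing Degrees

We keep the household model but allow any $\Delta\ge2$ such that $\Delta+1$ divides $N$. Let $\hat g_0=0$ and $\hat g_1(D_i)=\cos(\Delta^{-1/2}\sum_{j\in\partial i}\chi_j)$.

**Proposition 3.1.** *Let $q=\infty$, $r_h\le1/8$, $N^{-1/2}\le r_g\le\Delta^{-1/2}$, and $\sqrt N r_gr_h\le1$. Then, up to absolute constants,*

$$R_N\asymp1+\min(N\Delta^2r_h^4,\ \Delta).$$

For $\Delta\le\sqrt N$, the local problem with $r_h\asymp N^{-1/2}$ still has the rate $N^{-1/2}$. Once $r_h\ge(N\Delta)^{-1/4}$, the optimal rate is $\sqrt{\Delta/N}$, which AIPW attains.

## 4 Conclusion

On a network, the accuracy of the propensity estimate determines the best attainable variance, even when the product condition holds. Each order of interaction among the neighbors' treatments contributes a variance component, and this component can be removed precisely when the propensity error is below the corresponding threshold. A practitioner who improves on $\sigma_\Delta^2$ therefore relies on more than double robustness.

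Our upper bounds treat the pilots as given, and we have not analyzed a cross-fitted version of (3). The lower bounds apply to all estimators, including cross-fitted ones. We have not determined the constant at the jumps, nor the risk for features that violate Assumption 2.

## Appendix A Additional Definitions and Cited Results

Constants in $O(\cdot)$ and $\lesssim$ do not depend on $N$ or $P$. They may depend on objects that are fixed before $N\to\infty$.

We generate each $W_j$ from an independent uniform variable, so that the data are functions of independent inputs. A sum $\sum_eF_e$ of $O(N)$ terms is *local* if each term depends on $O(1)$ inputs and each input enters $O(1)$ terms. By the Cauchy–Schwarz inequality, a local sum satisfies

$$\mathrm{Var}\Big(\sum_eF_e\Big)\lesssim\sum_e\mathbb E[F_e^2].\tag{4}$$

If the terms have bounded fourth moments and the variance is of order $N$, the standardized sum is within Wasserstein distance $O(N^{-1/2})$ of $\mathcal N(0,1)$ (Ross, 2011, Theorem 3.6).

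We also use the van Trees inequality (Gill and Levit, 1995). Let $(Q_t)_{|t|\le L}$ be a regular parametric family with Fisher information $I(t)$, and let $\vartheta$ be continuously differentiable. Let $\lambda$ be a smooth density on $[-L,L]$ that vanishes at the endpoints. Then every estimator satisfies

$$\int\mathbb E_{Q_t}[(\tilde\theta-\vartheta(t))^2]\lambda(t)\,dt\ge\frac{(\int\vartheta'\lambda)^2}{\int I\lambda+\int\lambda'^2/\lambda}.\tag{5}$$

A rescaled squared cosine density has $\int\lambda'^2/\lambda\le10/L^2$.

## Appendix B Supplementary Lemmata

In the next two lemmata, $b_S^P$ and $f^P$ denote $b_S$ and $f$ computed under an arbitrary covariate law $P_C$. The first lemma shows that relabeling introduces no bias.

**Lemma B.1 (Relabeling).** *We have $\mathbb E\bar a_\emptyset=\mathbb Ea_\emptyset$. For $s\ge1$ and every bounded symmetric function $F$,*

$$\sum_{|S|=s}\mathbb E[a_SF(U_S)]=\sum_{|S|=s}\mathbb E[\bar a_SF(U_S)]=\sum_{|S|=s}\mathbb E[b_S^PF(U_S)].$$

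*Proof.* Evaluate the first two sums with a relabeled network $H$ in place of $G$. Relabeling permutes the sets $S$ and the exchangeable covariates, so neither sum depends on $H$. Their averages over $H=\Gamma$ agree by the tower property, because $U_S(\Gamma)$ is determined by $C$ and the neighborhoods of $S$ in $\Gamma$. The same argument covers $S=\emptyset$. The last equality holds because $U_S$ depends only on the covariates in $S\cup\partial S$. ∎

**Lemma B.2 (Coefficients).** *Let $S\ne\emptyset$.*

1. *The coefficients $a_S,\bar a_S,b_S^P$ are uniformly bounded. They vanish unless $S\subseteq\partial i$ for some $i$.*
2. *We have $\mathrm{Var}(\bar a_S\mid C_j,\ j\in S\cup\partial S)=O(1/N)$ uniformly.*
3. *The function $f^P$ is uniformly bounded, and $\bar a_\emptyset-\mathbb E\bar a_\emptyset=\sum_if^P(C_i)+O_{L^2}(1)$.*
4. *In supremum norm, $b_S^P-b_S$ and $f^P-f$ are $O(\mathrm{TV}(P_C,P_C^*))$.*

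*Proof.* Let $D_i(w)$ be $D_i$ with the neighbors' treatments set to $w$. Expanding one treatment at a time gives $a_S=\sum_{i:S\subseteq\partial i}a_{i,S}$, also for $S=\emptyset$, where

$$a_{i,S}=\sum_{w\in\{0,1\}^{\partial i}}\hat\tau(D_i(w))\prod_{j\in S}(2w_j-1)\prod_{j\in\partial i\setminus S}\hat h(U_j)^{w_j}(1-\hat h(U_j))^{1-w_j}.$$

This is a bounded function of the covariates within distance two of $i$. The conditioning in $\bar a_S$ fixes the common neighbors of $S$, which proves 1.

The coefficient $a_S(\Gamma)$ depends on the $O(1)$ covariates within $\Gamma$-distance three of $S$. The conditional law of $\Gamma$ is invariant under permutations of the units outside $S\cup\partial S$. Each such unit is therefore involved with probability $O(1/N)$, and changing its covariate changes $\bar a_S$ by $O(1/N)$. The Efron–Stein inequality gives 2.

Next, $\bar a_\emptyset/N$ is a U-statistic with a bounded kernel of order at most $\Delta^2+1$. Hoeffding's decomposition gives 3.

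Finally, $b_S^P$ is an average of integrals of bounded functions of $O(1)$ covariates. Also,

$$f^P(c)=\frac1N\sum_{i,l}\big(\mathbb E[a_{i,\emptyset}\mid C_l=c]-\mathbb Ea_{i,\emptyset}\big)$$

has only $O(N)$ nonzero terms, each of this form. This gives 4. ∎

*Proof of Lemma 2.2.* Let $\iota$ be a Borel injection of the covariate space into $\mathbb R$. Use the nonempty neighborhoods $\partial i$ as groups, with keys $\iota(C_i)$. Because $G$ is undirected, the keys of the groups containing $j$ are $\{\iota(C_i):i\in\partial j\}$, and $Z_j$ determines this set. This proves (a).

Almost surely, all covariates are distinct. Identifying each unit with its covariate, we can then read off from $U_S$ the graph formed by $S$ and the edges meeting $S$. The law of $\Gamma$ is permutation invariant, so $b_S$ depends only on this labeled graph with $S$ marked. This proves (b). ∎

The last lemma of this section will control the Fisher information of a mixture. For a finite graph, let $\Xi(z)=\sum_I\prod_{e\in I}z_e$, where $I$ runs over the independent vertex sets. Write $e\approx e'$ if two vertices are equal or adjacent.

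**Lemma B.3 (Independence polynomial).** *Consider a graph with $n$ vertices and degrees at most $d'\ge1$, and put $R=1/(4d')$. If $\|z\|_\infty\le R/2$, then for every $y$,*

$$\Big|\,\partial_t^2\log\Xi(z+ty)\big|_{t=0}+\sum_{e\approx e'}y_ey_{e'}\Big|\le32R^{-3}n\|y\|_\infty^2\|z\|_\infty ,$$

*where the sum is over ordered pairs.*

*Proof.* We first recall the standard zero-freeness argument (see Scott and Sokal, 2005). Let $\Xi_A$ be the polynomial of the subgraph induced by $A$. For complex $z$ with $\|z\|_\infty\le R$, we claim that $\Xi_A\ne0$ and $|\Xi_A/\Xi_{A\setminus e}-1|\le2R$ for all $e\in A$.

We have $\Xi_A=\Xi_{A\setminus e}+z_e\Xi_{A'}$, where $A'$ omits $e$ and its neighbors. By induction on $|A|$, we have $|\Xi_{A'}/\Xi_{A\setminus e}|\le(1-2R)^{-d'}\le2$, which proves the claim. Summing the principal logarithms of $n$ successive ratios gives an analytic branch with $|\log\Xi|\le n$.

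For nonzero $z$ and $y$, put $\Phi(u,w)=\log\Xi(uz/\|z\|_\infty+wy/\|y\|_\infty)$ on $|u|,|w|\le R/2$. Cauchy's estimate gives $|\partial_w^2\Phi(u,0)|\le8n/R^2$. The Schwarz lemma then gives

$$|\partial_w^2\Phi(u,0)-\partial_w^2\Phi(0,0)|\le32n|u|/R^3 .$$

Take $u=\|z\|_\infty$. At the origin, the second derivative of $\log\Xi$ in direction $y$ is $\sum_{e\not\approx e'}y_ey_{e'}-(\sum_ey_e)^2=-\sum_{e\approx e'}y_ey_{e'}$. ∎

## Appendix C Proof of Theorem 2.1

*Bias.* Given $C$, the treatment $W_i$ is independent of $D_i$. Hence,

$$\mathbb E\hat\theta_{\rm AIPW}-\theta(P)=\frac1N\sum_i\mathbb E\Big[\delta(U_i)\Big(\frac{(g_1-\hat g_1)(D_i)}{\hat h(U_i)}+\frac{(g_0-\hat g_0)(D_i)}{1-\hat h(U_i)}\Big)\Big]=O(r_gr_h).\tag{6}$$

Since $\mathbb E[\zeta_S\mid C]=\delta_S$, Lemma B.1 gives

$$\mathbb E\hat\theta_k-\mathbb E\hat\theta_{\rm AIPW}=-\frac1N\sum_{|S|>k}\mathbb E[a_S\delta_S].$$

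This vanishes for $k=\Delta$. Otherwise, $|\delta|\le1$ implies $|\delta_S|\le\sum_{j\in S}|\delta(U_j)|^{k+1}$. Each unit lies in $O(1)$ sets with $a_S\ne0$. The difference is therefore $O(\|\delta\|_{k+1}^{k+1})=O(r_h^{\min(k+1,q)})$.

*Expansion.* Up to a nonrandom term, $N\hat\theta_k-\Lambda_k$ equals

$$
\begin{aligned}
&\Big(\bar a_\emptyset-\sum_if^P(C_i)\Big)+\sum_i\alpha_i(g_{W_i}-\hat g_{W_i})(D_i)\\
&\quad+\Big(\sum_i(f^P-f)(C_i)+\sum_S(b_S^P-b_S)\zeta_S\Big)+\sum_S(\bar a_S-b_S^P)\zeta_S ,
\end{aligned}
$$

where $S$ runs over the $O(N)$ nonempty subsets of neighborhoods with $|S|\le k$. By Lemma B.2 and (4), the first three terms have variances $O(1)$, $O(Nr_g^2)$, and $O(Nr_C^2)$.

Given $C$, the fourth term is a local sum. Its expected conditional variance is thus $\lesssim\sum_S\mathbb E[(\bar a_S-b_S^P)^2]=O(1)$. Its conditional mean is $\sum_S(\bar a_S-b_S^P)\delta_S$. By the Cauchy–Schwarz inequality and part 2 of Lemma B.2, the second moment of this mean is

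$$\lesssim N\sum_S\mathbb E[(\bar a_S-b_S^P)^2\delta_S^2]\lesssim\sum_S\mathbb E[\delta_S^2]\lesssim Nr_h^2 .$$

All four variances are $o(N)$, which proves the expansion.

*Variance and normality.* The sum $\sum_i\alpha_i\varepsilon_i$ is uncorrelated with the rest of $\Lambda_k$ and has variance $\sigma_\varepsilon^2\sum_i\mathbb E\alpha_i^2$. Thus, $\mathrm{Var}(\Lambda_k)$ is a sum of $O(N)$ means and covariances of bounded functions of $O(1)$ covariates and treatments.

By coupling, passing from $P$ to $P_*$ changes each of these by $O(r_C+\sum_j\mathbb E|\delta(U_j)|)$, where $j$ runs over the units involved. Consequently,

$$\mathrm{Var}_P(\Lambda_k)=N\sigma_k^2+O(N(r_C+r_h)).$$

Finally, $\Lambda_k$ is a local sum with bounded fourth moments, so the normal approximation in Appendix A applies. ∎

## Appendix D Proof of Theorem 2.3

By Theorem 2.1, it suffices to prove the lower bound. For a Borel map $\ell$ from the range of $U_j$ to a finite set $[m]$, write $\ell_j=\ell(U_j)$. Let $n_S$ be the number of groups containing $S$. Almost surely, $n_S=|\bigcap_{j\in S}\kappa(U_j)|$, which is a symmetric function of $U_S$. For symmetric arrays $\gamma_s:[m]^s\to\mathbb R$, put

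$$\psi_S=n_S\,\gamma_{|S|}\big((\ell_j)_{j\in S}\big).$$

Our least favorable families will have scores with coefficients $\psi_S$. The following lemma shows that these can approximate $b_S$.

**Lemma D.1 (Approximation).** *Let $\epsilon>0$. Every subsequence has a further subsequence along which, for some fixed $\ell$ and $\gamma_1,\dots,\gamma_\Delta$,*

$$\limsup\frac1N\sum_{1\le|S|\le\Delta}\mathbb E_*[(b_S-\psi_S)^2]\le\epsilon .$$

*Proof.* If $S$ lies in no group, then $b_S=\psi_S=0$. There are $O(N)$ remaining sets. The *type* of an ordering of such a set is the isomorphism class of the graph formed by $S$ and the edges meeting $S$, with $S$ marked in that order. There are finitely many types, and the type determines the law of $U_S$.

This graph has finitely many extensions, up to isomorphism, to a ball of radius three around $S$. By the proof of Lemma B.2, $b_S$ is therefore a convex combination of finitely many fixed bounded functions of the covariates in $S\cup\partial S$. The weights depend only on the type and on $N$. Pass to a subsequence along which the same types occur and all weights converge.

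Let $\mu_s$ be the sum of the laws of $U_S$ over the occurring types of size $s$. It is a finite symmetric measure. The functions $\beta_s$ of Assumption 2(b) converge in $L^2(\mu_s)$ to a symmetric limit $\beta_s^\infty$. Moreover, $1\le n_S\le d$ holds $\mu_s$-almost everywhere.

Approximate $\beta_s^\infty/n_S$ in $L^2(\mu_s)$ by a linear combination of indicators of product sets. Symmetrizing does not increase the error. Let $\ell$ index the finite partition generated by all factor sets, for all $s$, and let $\gamma_s$ be the resulting step functions. ∎

Next, we introduce laws with random effects. Let $\nu$ be a law on $[-\rho,\rho]^m$, where $\rho\le1/(2d)$, with $\nu(\{0\})\ge1-\pi$ for some $\pi\in(0,1]$. Draw independent vectors $\eta_B\sim\nu$, one for each group. Let $Q$ be the law of the observed data from (1), with $P_C\ll P_C^*$ and bounded $g$, except that unit $j$ has the propensity

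$$\hat h(U_j)+v(U_j)\sum_{B\ni j}\eta_B(\ell_j).\tag{7}$$

Put $\theta(Q)=N^{-1}\sum_i\mathbb E_Q[\tau(D_i)]$. In general, $Q$ lies outside the model because its treatments are dependent given $C$. Nevertheless, it bounds the risk within the model.

**Lemma D.2 (Rough propensity scores imitate random effects).** *Suppose that $P_C$ and $g$ satisfy the constraints of $\mathcal P_N$ and that $d\rho(d\pi)^{1/q}\le r_h$. Let $\varphi\ge0$ be bounded and Lipschitz, or let $\varphi(x)=x^2$. Then every estimator satisfies*

$$\sup_{P\in\mathcal P_N}\mathbb E_P[\varphi(\tilde\theta-\theta(P))]\ge\mathbb E_Q[\varphi(\tilde\theta-\theta(Q))].$$

*Proof.* Keep $N$ fixed, and let $M\to\infty$. Draw $\omega_r\sim\nu$ independently for $r\in\mathbb Z$, and define

$$h_\omega(u)=\hat h(u)+v(u)\sum_{x\in\kappa(u)}\omega_{\lfloor Mx\rfloor}(\ell(u)).$$

Since $|h_\omega-\hat h|\le v/2$, this is a propensity score. Let $P_\omega$ be the law (1) with components $(P_C,h_\omega,g)$.

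The keys are almost surely distinct, so the integers $\lfloor MK_B\rfloor$ are distinct with probability tending to one. On this event, the vectors $\omega_{\lfloor MK_B\rfloor}$ are independent draws from $\nu$. Hence, the mixture $\mathbb E_\omega P_\omega$ converges to $Q$ in total variation.

Both $\theta(P_\omega)$ and, for $q<\infty$, $\|h_\omega-\hat h\|_q^q$ have the form $\mathbb E_C[F(C,\omega)]$. Here $F$ is bounded and depends on $\omega$ only through the vectors $\omega_{\lfloor MK_B(C)\rfloor}$. Let $C'$ be an independent copy of $C$. The variance of such a quantity over $\omega$ is

$$\mathbb E_{C,C'}\big[\mathrm{Cov}_\omega(F(C,\omega),F(C',\omega))\big]\le\|F\|_\infty^2\,\mathbb P\Big(\min_{B,B'}|K_B(C)-K_{B'}(C')|<1/M\Big).$$

This tends to zero because the keys are atomless. Thus, $\theta(P_\omega)\to\theta(Q)$ in probability.

Furthermore, $\mathbb E_\omega\|h_\omega-\hat h\|_q^q\le(d\rho/4)^qd\pi\le(r_h/4)^q$, so $P_\omega\in\mathcal P_N$ with probability tending to one. For $q=\infty$, this holds for every $\omega$. Averaging the risk over $\omega$ proves the claim for bounded Lipschitz $\varphi$. Squared loss follows by truncation and monotone convergence. ∎

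Given $C$, the likelihood ratio of the treatments under $Q$ relative to $P_*$ is

$$\mathcal L=\mathbb E_\eta\prod_j\Big(1+\zeta_j\sum_{B\ni j}\eta_B(\ell_j)\Big).$$

Expanding the product assigns disjoint subsets to the groups, and the expectation factorizes over the groups. Therefore,

$$\mathcal L=\Xi(z),\qquad z_{(B,S)}=\zeta_S\int\prod_{j\in S}x(\ell_j)\,d\nu(x).\tag{8}$$

The vertices of the underlying graph are the pairs $(B,S)$ with $\emptyset\ne S\subseteq B$. Two of them are adjacent if they have the same group or intersecting sets. This graph has $O(N)$ vertices and bounded degree, so Lemma B.3 applies.

*Proof of Theorem 2.3.* Fix $\epsilon>0$ and $L>0$. Work along a subsequence from Lemma D.1, and set $\gamma_s=0$ for $s>k$. All error terms below are uniform over $|t|\le L$.

*Step 1: a least favorable family.* Put $c=1/(2d^2)$, and choose

$$(\rho,\pi)=(cr_h,\,1)\ \text{ if }k<q,\qquad(\rho,\pi)=(c,\,r_h^q)\ \text{ if }k\ge q.$$

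For large $N$, we have $d\rho(d\pi)^{1/q}\le r_h$ and $\pi\rho\le r_h$. Moreover, $\sqrt N\pi\rho^k=c^k\sqrt N r_h^{\min(k,q)}\to\infty$.

Let $\xi$ be uniform on $[-1,1]^m$. The monomials of degree at most $d$ have an invertible Gram matrix. Hence, there are polynomials $p_1,\dots,p_k$ with

$$\mathbb E[p_s(\xi)\,\xi(l_1)\cdots\xi(l_u)]=\mathbf 1_{u=s}\,\gamma_s(l_1,\dots,l_s)\qquad(0\le u\le d).$$

Under $\nu_t$, a vector equals $0$ with probability $1-\pi$. Otherwise, it equals $\rho$ times a draw from the density

$$1+\frac t{\sqrt N}\sum_{s=1}^k\frac{p_s}{\pi\rho^s}$$

relative to the law of $\xi$. This density is positive for large $N$ because $\sqrt N\pi\rho^k\to\infty$. For $1\le s\le d$, the moments of $\nu_t$ are bounded by $\pi\rho\le r_h$ and satisfy

$$\int\prod_{j=1}^sx(l_j)\,d\nu_t=\int\prod_{j=1}^sx(l_j)\,d\nu_0+\frac t{\sqrt N}\gamma_s(l_1,\dots,l_s).\tag{9}$$

Let $Q_t$ be the random-effects law with components $\nu_t$ and

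$$dP_C^t=\Big(1+\frac{tf}{\sqrt N}\Big)dP_C^*,\qquad g_w^t=\hat g_w+\frac{t\sigma_\varepsilon^2}{\sqrt N}\,\frac{w-\hat h}{v}.$$

The function $g_w^t$ is an admissible outcome model because $D_i$ contains $U_i$. By Assumption 1, Lemma D.2 applies to every $Q_t$ for large $N$. By coupling, the law of any $O(1)$ covariates and treatments under $Q_t$ is within total variation distance $O(r_h)$ of their law under $P_*$.

*Step 2: the Fisher information.* The information is the sum of the contributions of $C$, of $W$ given $C$, and of $Y$ given $(C,W)$. The first is $\mathbb E_*f^2+o(1)$, and the third is $\sigma_\varepsilon^2N^{-1}\sum_i\mathbb E_{Q_t}\alpha_i^2$. Together, they equal $V_0+o(1)$.

By (8) and (9), we have $z(t)=z(0)+tN^{-1/2}y$, where $y_{(B,S)}=\zeta_S\gamma_{|S|}((\ell_j)_{j\in S})$ and $\|z(t)\|_\infty\le r_h$. Lemma B.3 gives

$$-\partial_t^2\log\mathcal L_t=\frac1N\sum_{e\approx e'}y_ey_{e'}+O(r_h).$$

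The second contribution is the $Q_t$-expectation of this expression. Replacing $Q_t$ by $P_*$ changes it by $O(r_h)$. Under $P_*$, terms belonging to different sets $S$ are orthogonal. For each $S$, all $n_S^2$ ordered pairs of vertices with this set occur in the sum. Hence, $I(t)=I_N+o(1)$, where

$$I_N=V_0+\frac1N\sum_{1\le|S|\le k}\mathbb E_*[\psi_S^2v_S].$$

*Step 3: the derivative of the EATE.* Let $\mathbb E_t$ denote expectation over covariates drawn from $P_C^t$. Put

$$M_S(t)=\mathbb E_{Q_t}[\zeta_S\mid C]=v_S\,\mathbb E_\eta\prod_{j\in S}\sum_{B\ni j}\eta_B(\ell_j).\tag{10}$$

By (2),

$$N\theta(Q_t)=\mathbb E_t[a_\emptyset]+\sum_{S\ne\emptyset}\mathbb E_t[a_SM_S(t)]+\frac{t\sigma_\varepsilon^2}{\sqrt N}\sum_i\mathbb E_t\Big[\frac1{v(U_i)}\Big].$$

Expand (10) over the assignments of the units in $S$ to groups. Each assignment gives a product of moments of $\nu_t$, one for each group used. Each moment is $O(r_h)$ and has derivative $O(N^{-1/2})$. Exactly $n_S$ assignments use a single group. Therefore,

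$$M_S(t)=O(r_h),\qquad\sqrt N\,M_S'(t)=v_S\psi_S+O(r_h).$$

For a bounded function $F$ of $O(1)$ covariates, differentiating the product density gives

$$\sqrt N\,\partial_t\mathbb E_tF=\mathbb E_*\Big[F\sum_lf(C_l)\Big]+O(N^{-1/2}\|F\|_\infty)=O(\|F\|_\infty).$$

We apply this to each $a_{i,\emptyset}$ and to each term of the other two sums. Since $\sum_lf(C_l)$ is symmetric,

$$\mathbb E_*\Big[a_\emptyset\sum_lf(C_l)\Big]=\mathbb E_*\Big[\bar a_\emptyset\sum_lf(C_l)\Big]=N\,\mathbb E_*f^2 .$$

We obtain $\sqrt N\,\partial_t\theta(Q_t)=J_N+o(1)$, where

$$J_N=V_0+\frac1N\sum_{1\le|S|\le k}\mathbb E_*[a_S\psi_Sv_S]=V_0+\frac1N\sum_{1\le|S|\le k}\mathbb E_*[b_S\psi_Sv_S].$$

The second equality is Lemma B.1.

*Step 4: conclusion.* Combine Lemma D.2, inequality (5), and the bound $x^2/y\ge2x-y$ for $y>0$. This gives

$$R_N\ge2J_N-I_N-\frac{10}{L^2}-o(1)=\sigma_k^2-\frac1N\sum_{1\le|S|\le k}\mathbb E_*[(b_S-\psi_S)^2v_S]-\frac{10}{L^2}-o(1).$$

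Thus, every subsequence has a further subsequence along which $\liminf(R_N-\sigma_k^2)\ge-\epsilon-10/L^2$. Since $\epsilon$ and $L$ are arbitrary, the theorem follows. ∎

## Appendix E Proof of Theorem 2.4

It suffices to prove the claim along a further subsequence of any given subsequence.

*Step 1: a direction in which $\hat\theta_1$ is biased.* We have $N^{-1}\sum_{|S|\ge2}\mathbb E_*[b_S^2v_S]=\sigma_\Delta^2-\sigma_1^2$. Lemma D.1 with a small $\epsilon$ therefore gives $\ell$ and $\gamma$ such that $N^{-1}\sum_{|S|\ge2}\mathbb E_*[b_S\psi_Sv_S]$ is bounded away from zero. This quantity is a fixed linear combination of the coefficients of the polynomial

$$A_N(x)=\frac1N\sum_{|S|\ge2}\mathbb E_*\Big[b_Sv_Sn_S\prod_{j\in S}x(\ell_j)\Big],\qquad x\in\mathbb R^m .$$

The coefficients are bounded. Along a further subsequence, $A_N$ thus converges to a nonzero polynomial $A$. Fix $x$ with $\|x\|_\infty\le1/(2d)$ and $A(x)\ne0$.

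For fixed $t>0$, let $\nu_t$ put mass $t/\sqrt N$ at $x$ and the remaining mass at $0$. Let $Q_t$ be the random-effects law with components $(P_C^*,\nu_t,\hat g)$. Since $\sqrt Nr_h^2\to\infty$, Lemma D.2 applies for large $N$. By (10),

$$M_S(t)=\frac t{\sqrt N}\,v_Sn_S\prod_{j\in S}x(\ell_j)+O(t^2/N),$$

with no remainder if $|S|=1$. Lemma B.1 now gives

$$\sqrt N\big(\mathbb E_{Q_t}\hat\theta_1-\theta(Q_t)\big)=-\frac1{\sqrt N}\sum_{|S|\ge2}\mathbb E_*[a_SM_S(t)]\to-tA(x).$$

*Step 2: the variance stays bounded.* Under $Q_t$, the sum $\Lambda_1$ is local, with the $\eta_B$ as additional inputs. By Lemma B.2 and the triangle inequality, $\sum_j(\bar a_{\{j\}}-b_{\{j\}})\zeta_j$ has $L^2$-norm $O(\sqrt N)$. Together with part 3 of that lemma, this gives $N\,\mathrm{Var}_{Q_t}(\hat\theta_1)\le c_1$ for a constant $c_1$ that does not depend on $t$.

*Step 3: efficiency transfers to $Q_t$.* In (8), we now have $z(t)=tN^{-1/2}y$ with bounded $y$. For large $N$, Lemma B.3 gives $|\partial_u^2\log\mathcal L_u|\le c_2$ on $[0,2t]$. Since $\mathcal L_0=1$, it follows that $\log\mathcal L_{2t}-2\log\mathcal L_t\ge-c_2t^2$. Hence,

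$$\mathbb E_*[\mathcal L_t^2]\le e^{c_2t^2}\,\mathbb E_*[\mathcal L_{2t}]=e^{c_2t^2}.$$

Here $\mathcal L_t=dQ_t/dP_*$, so $Q_t$ is contiguous to $P_*$. Both $\tilde\theta$ and $\hat\theta_1$ are efficient at $P_*$. Therefore, $\sqrt N(\tilde\theta-\hat\theta_1)\to0$ in probability under $P_*$, and thus under $Q_t$.

*Step 4: conclusion.* If $t|A(x)|>x_0+2$, Chebyshev's inequality gives

$$\liminf Q_t\big(\sqrt N|\tilde\theta-\theta(Q_t)|>x_0+1\big)\ge1-\frac{c_1}{(t|A(x)|-x_0-2)^2}.$$

Apply Lemma D.2 with a Lipschitz loss between the indicators of $\{\sqrt N|\cdot|>x_0+1\}$ and $\{\sqrt N|\cdot|>x_0\}$. Then let $t\to\infty$. ∎

## Appendix F Proof of Proposition 3.1

All constants in this section are absolute. Put $u=\Delta^{-1/2}$, so that $u\le\tan u\le2u$ and $\cos^\Delta u\ge1/2$. With $\mathrm i=\sqrt{-1}$, we have

$$\mathbb E[\hat\tau(D_i)\mid C]=\cos^\Delta(u)\,\mathrm{Re}\prod_{j\in\partial i}\big(1+2\mathrm i\,\delta(U_j)\tan u\big).\tag{11}$$

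*Upper bound.* Households are independent. The residual term $N^{-1}\sum_i\alpha_i(Y_i-\hat g_{W_i}(D_i))$ therefore has variance $\lesssim(1+\Delta r_g^2)/N\lesssim1/N$. Similarly, $T(G)/N$ has variance at most $(\Delta+1)/N$. Together with (6), AIPW has normalized risk $O(\Delta)$.

Now suppose $N\Delta^2r_h^4\le\Delta$, which implies $\Delta r_h^2\le1$. Replace $T(G)/N$ in AIPW by the constant $\cos^\Delta u$. By (11), this adds a bias of at most $\cosh(4\sqrt\Delta\,r_h)-1\lesssim\Delta r_h^2$. The normalized risk is then $O(1+N\Delta^2r_h^4)$.

*Lower bound.* Adding $N^{-1/2}$ to $\hat g_1$ changes the EATE by $N^{-1/2}$, and the resulting law has Kullback–Leibler divergence at most $1/2$ from $P_*$. Le Cam's two-point bound gives $R_N\gtrsim1$.

Next, put $s^2=\min(r_h^2,(N\Delta)^{-1/2})/100$. Under $Q$, each household independently receives the propensity $1/2+s$ or $1/2-s$ with equal probability. The proof of Lemma D.2 uses only the number of groups per unit, so it applies with $d=m=1$ and $\rho=4s$. Direct calculation gives

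$$\mathbb E_*\Big[\Big(\frac{dQ}{dP_*}\Big)^2\Big]=\Big(\frac{(1+4s^2)^{\Delta+1}+(1-4s^2)^{\Delta+1}}2\Big)^{N/(\Delta+1)}\le e^{8N(\Delta+1)s^4}\le1.01 .$$

Hence, $\mathrm{TV}(Q,P_*)\le1/2$.

Let $y=2s\tan u$. By (11), $\theta(P_*)-\theta(Q)=\cos^\Delta(u)\,\big(1-\mathrm{Re}(1+\mathrm iy)^\Delta\big)$. Since $\Delta^2y^2\le16\Delta s^2\le1$, the binomial expansion alternates, and each term is at most half the previous one. Thus,

$$\theta(P_*)-\theta(Q)\ge\frac14\binom\Delta2y^2\gtrsim\Delta s^2 .$$

The two-point bound and Lemma D.2 give $R_N\gtrsim N\Delta^2s^4\asymp\min(N\Delta^2r_h^4,\Delta)$. ∎
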